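# Relative-Error Tree Fitting and the Square Root of Balanced Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L_{\text{relative}}$ objective of Harb, Kannan and McGregor: given an $n\times n$ distance matrix $M$, find an ultrametric $T$ minimizing $\sum\max\{T[i,j]/M[i,j],\,M[i,j]/T[i,j]\}$. We ask which cut problem determines its approximability, and show that the achievable ratio is the *square root* of that for Balanced Cut with general demands. A $\gamma$-approximation for Balanced Cut gives an $O(\sqrt\gamma)$-approximation for $L_{\text{relative}}$. Conversely, a $\rho$-approximation for $L_{\text{relative}}$ gives an $O(\rho^2)$-approximation for Balanced Cut, through instances of size $n^{O(\log\rho)}$. In particular, we obtain a polynomial time $O(\log^{1/4}n)$-approximation, improving on earlier factors of $O(\log^2 n)$ and $O(\log n)$. For general tree metrics we give an $O(\sqrt{\log n})$-approximation, and the same converse holds.

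## 1 Introduction

Distance-based phylogeny reconstruction starts from estimated distances between species and looks for a tree that explains them. These distances may span many orders of magnitude. An additive measure of fit is then dominated by distant pairs, and hardly notices if the distance between two close relatives is wrong by a factor of ten. A multiplicative measure treats all scales alike.

Harb, Kannan and McGregor [1] proposed such a measure, $L_{\text{relative}}$, which charges each pair the factor by which its distance is expanded or contracted. For polynomially bounded distances they find an ultrametric within $O(\log^2n)$ of the optimum. Their algorithm solves one weighted correlation clustering instance per scale. That problem is equivalent to Multicut [14], where the best known ratio is $O(\log n)$, so one might expect $\log n$ to be the natural limit for $L_{\text{relative}}$ too.

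In this paper we ask which cut problem $L_{\text{relative}}$ is actually equivalent to. The answer differs from this expectation in two ways. First, the relevant problem is Balanced Cut, for which better algorithms are known. Second, only the square root of its ratio is paid. The reason for the square root is that an expensive cut can be placed lower in the tree, which divides the loss evenly between expansion and contraction.

### 1.1 Our Results

The input need not satisfy the triangle inequality, and its entries need not be polynomially bounded. We prove the following.

- An ultrametric with $L_{\text{relative}}$-error within $O(\log^{1/4}n)$ of the optimum can be found in polynomial time. More precisely, an $\alpha$-approximation for Sparsest Cut yields the factor $4\sqrt\alpha$ (Theorem 2).
- A $\gamma$-approximation for Balanced Cut yields the factor $O(\sqrt\gamma)$ (Theorem 3). Conversely, a factor $\rho$ yields an $O(\rho^2)$-approximation for Balanced Cut (Theorem 4). The converse takes polynomial time for constant $\rho$, and time $n^{O(\log\log n)}$ for polylogarithmic $\rho$. Within the latter time bound, any exponent below $1/4$ would beat the exponent $1/2$ of Arora, Rao and Vazirani [7] for balanced separators.
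- A tree metric within $O(\sqrt{\log n})$ of the best tree metric can be found in polynomial time. The worst-case ratio between the errors of the best ultrametric and the best tree metric is $\Theta(\sqrt{\log n})$ (Theorem 6).

### 1.2 Related Work

The closest work after [1] is by Di Summa, Pritchard and Sanità [2], who obtain an $O(\log n)$-approximation for total multiplicative distortion by ultrametrics. We know of no better earlier bound for general inputs. If $M$ is a metric, the embedding of Abraham, Bartal and Neiman [6] has constant average distortion, and so already gives a constant factor.

More is known for additive error. Agarwala *et al.* [3] give a factor 3 for tree metrics under $L_\infty$. Ailon and Charikar [4] give $O((\log n\log\log n)^{1/p})$ under $L_p$, and Cohen-Addad *et al.* [5] give a constant under $L_1$.

Several of our tools come from other problems. Dasgupta [9] analyzed recursive sparsest cuts for a hierarchical clustering objective. The sharper analyses in [10, 11] give a ratio linear in $\alpha$, and we borrow the level-by-level comparison of [10]. We compare the two trees at proportionally shifted thresholds, as Feige, Lovász and Tetali [12] do for min-sum set cover. Our second algorithm follows the geometric covering scheme used for minimum latency [13]. The converse combines a graph product, a standard hybrid argument, and pendant vertices like those in the reduction from correlation clustering to Multicut [14].

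## 2 Preliminaries

Let $V$ be a set of $n\ge2$ points and $E$ the set of its unordered pairs. For $e=\{i,j\}$ write $m_e=M[i,j]$ and $t_e=T[i,j]$. The $m_e$ are positive rationals; scaling them to integers does not change the problem. The objective is

$$\|T,M\|_{\text{relative}}=\sum_{e\in E}\max\Big\{\frac{t_e}{m_e},\frac{m_e}{t_e}\Big\}.$$

A *tree metric*, or *additive metric*, is given by the path lengths in an edge-weighted tree whose vertices include $V$. An *ultrametric* is a metric with $T[x,y]\le\max\{T[x,z],T[z,y]\}$ for all $x,y,z$. Every ultrametric is a tree metric. In an ultrametric, being at distance less than $s$ is an equivalence relation for each $s>0$.

For a partition $P$, let $\delta(P)$ be the set of pairs it separates. Suppose that partitions $P_j$ of $V$ together separate all pairs, and assign each a *height* $h_j>0$. Then

$$t_e=\max\{h_j: e\in\delta(P_j)\}$$

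is an ultrametric, because a partition that separates $x$ from $y$ also separates $z$ from one of them. We call it the ultrametric *generated* by these partitions and heights.

**Relationship to Cut Problems.** An *instance* $(a,b)$ gives each pair a capacity $a_e\ge0$ and a demand $b_e\ge0$. For $X\subseteq E$, the totals are $a(X)$ and $b(X)$. We abbreviate $b(\{e:t_e<s\})$ to $b(t<s)$, and similarly for other conditions. For a metric $T$ define

$$A(T)=\sum_e a_et_e,\qquad B(T)=\sum_e \frac{b_e}{t_e},\qquad F(T)=A(T)+B(T).$$

A *cut* is a set $X=\delta(P)$ where $P$ has two parts. If $b(X)>0$, its *sparsity* is $a(X)/b(X)$. *Sparsest Cut* asks for a cut of minimum sparsity. We use the following result of Chang, Naor and Ren.

**Theorem 1 ([8]).** *Sparsest Cut with general capacities and demands has a polynomial time $O(\sqrt{\log n})$-approximation.*

*Balanced Cut* asks for the minimum of $a(\delta(P))$ over partitions $P$, with any number of parts, such that $b(\delta(P))\ge b(E)/2$. As is customary, an approximation algorithm may relax the balance. A *$\gamma$-approximation* returns a partition that separates demand at least $b(E)/4$ and has capacity at most $\gamma$ times this minimum.

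With unit demands this includes the usual balanced separator problem. A bisection separates at least half of the pairs. Conversely, for large $n$, the parts of a partition separating a quarter of the pairs can be grouped into two sides of size at least $n/10$ each.

If a subroutine is randomized, our guarantees hold with high probability after the usual repetition. We allow square roots as output distances. Rounding them monotonically to rationals preserves the ultrametric inequality and loses an arbitrarily small factor.

## 3 Main Results

We first show that minimizing $L_{\text{relative}}$ and minimizing $F$ are essentially the same task.

**Lemma 1.** *(a) If $a_e=1/m_e$ and $b_e=m_e$, then every metric $T$ satisfies*
$$\|T,M\|_{\text{relative}}\le F(T)\le2\|T,M\|_{\text{relative}}.$$

*(b) Given $\Delta\ge1$ and an instance with $a_eb_e=0$ for all $e$, one can compute in polynomial time a matrix $M$ and a number $H>0$ with the following properties. Every metric $T$ satisfies $\|T,M\|_{\text{relative}}\ge H\,F(T)$. Every metric $T$ with distances in $[1/\Delta,\Delta]$ satisfies $\|T,M\|_{\text{relative}}\le H\,(F(T)+1)$.*

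*Proof.* (a) The sum of two positive numbers lies between their maximum and twice their maximum.

(b) Choose $H\ge|E|\Delta$ so large that every nonzero $Ha_e$ and $Hb_e$ is at least 1. Set $m_e=1/(Ha_e)$ if $a_e>0$, set $m_e=Hb_e$ if $b_e>0$, and set $m_e=1$ otherwise. The error on $e$ is, respectively,

$$\max\Big\{Ha_et_e,\frac1{Ha_et_e}\Big\},\qquad \max\Big\{\frac{Hb_e}{t_e},\frac{t_e}{Hb_e}\Big\},\qquad \max\Big\{t_e,\frac1{t_e}\Big\}.$$

In each case it is at least $H(a_et_e+b_e/t_e)$. If $t_e\in[1/\Delta,\Delta]$, it exceeds this quantity by at most $\Delta$. Now sum over $e$. ∎

In the next two subsections $a_e=1/m_e$ and $b_e=m_e$, so all capacities and demands are positive. We let $T^*$ be an optimal ultrametric, and write $A^*,B^*,F^*$ for $A(T^*),B(T^*),F(T^*)$. Note that $2\sqrt{A^*B^*}\le F^*$.

### 3.1 Algorithm 1

Like *Min-Cut-Splitting* in [1], the first algorithm chooses a cut and a distance for it, and then recurses on the two sides. Giving distance $h$ to a cut $X$ contributes $a(X)h+b(X)/h$ to $F$. This is smallest at $h=\sqrt{b(X)/a(X)}$, so the sparsest cut is the one that prefers to be highest in the tree. We therefore take it first. The algorithm is shown in Fig. 1, and the initial call has $S=V$ and $h_{\max}=\infty$.

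> **Algorithm** *Sparsest-Cut-Splitting*$(S,h_{\max})$
> 1. **if** $|S|=1$ **then return**
> 2. Find an $\alpha$-approximate sparsest cut $X$ of the instance induced on $S$, with sides $S_1,S_2$
> 3. $h\leftarrow\min\{h_{\max},\sqrt{b(X)/a(X)}\}$
> 4. $t_e\leftarrow h$ for all $e\in X$
> 5. Call *Sparsest-Cut-Splitting*$(S_i,h)$ for $i=1,2$

**Fig. 1.** Algorithm 1

**Theorem 2.** *Given an $\alpha$-approximation for Sparsest Cut on at most $n$ points, Algorithm 1 finds an ultrametric $T$ with*
$$\|T,M\|_{\text{relative}}\le4\sqrt\alpha\;\|T^*,M\|_{\text{relative}}.$$
*In particular, $L_{\text{relative}}$ has a polynomial time $O(\log^{1/4}n)$-approximation.*

*Proof.* The algorithm makes $n-1$ cuts, and they partition $E$. The values $h$ do not increase down the recursion, so $T$ is an ultrametric.

*Claim 1: $A(T)\le B(T)$.*

Each call has $h^2\le b(X)/a(X)$, that is, $a(X)h\le b(X)/h$. Sum over the calls.

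*Claim 2: For all $s,u>0$,*
$$b(t<s)\le b(t^*<u)+\alpha s^2\,a(t^*\ge u).$$

Consider the calls with $h<s\le h_{\max}$. Their sets $S$ are disjoint, and the pairs with $t_e<s$ are exactly the pairs inside these sets. In such a call $h<h_{\max}$, so $b(X)/a(X)=h^2<s^2$. Since $X$ is an $\alpha$-approximate sparsest cut, every cut $Y$ of $S$ satisfies

$$b(Y)\le\alpha s^2a(Y).\tag{1}$$

Divide $S$ into the classes of the relation "at distance less than $u$ in $T^*$". If there is more than one class, apply (1) to the cut between each class and the rest of $S$, and add the results. A pair inside $S$ is counted twice on both sides if $t^*_e\ge u$, and is not counted otherwise. Hence the pairs inside $S$ with $t^*_e\ge u$ have total demand at most $\alpha s^2$ times their total capacity. If there is only one class, this holds trivially. All other pairs inside $S$ have $t_e^*<u$. Summing over the sets $S$ proves the claim.

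Now fix $c>0$, put $u=cs$, and integrate Claim 2 against $ds/s^2$. Since $1/t=\int_t^\infty ds/s^2$,

$$
\begin{aligned}
B(T)=\int_0^\infty b(t<s)\frac{ds}{s^2}
&\le\int_0^\infty b(t^*<cs)\frac{ds}{s^2}+\alpha\int_0^\infty a(t^*\ge cs)\,ds\\
&=cB^*+\frac\alpha cA^*.
\end{aligned}
$$

Taking $c=\sqrt\alpha$ gives $B(T)\le\sqrt\alpha\,F^*$. By Claim 1, $F(T)\le2\sqrt\alpha\,F^*$. Lemma 1(a) and Theorem 1 finish the proof. ∎

The bound $F(T)\le 2\sqrt\alpha\,F(T^*)$ holds for all positive $a,b$ and every ultrametric $T^*$. Also, raising all distances to the power $p$ is a bijection on ultrametrics. So we may run the algorithm with $a_e=w_e/m_e^p$ and $b_e=w_em_e^p$ and take $p$th roots of its output, which gives the following.

**Corollary 1.** *For fixed $p\ge1$ and any positive weights $w_e$, minimizing $\big(\sum_e w_e\max\{t_e/m_e,m_e/t_e\}^p\big)^{1/p}$ over ultrametrics has a polynomial time $O(\log^{1/(4p)}n)$-approximation.*

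### 3.2 Algorithm 2

A sparsest cut may separate only a tiny fraction of the demand. The second algorithm, shown in Fig. 2, never needs to find such cuts. Its constant is larger, but its subroutine is the one for which we can prove a converse.

> **Algorithm** *Balanced-Cut-Splitting*$(V)$
> 1. $R_1\leftarrow E$ and $j\leftarrow1$
> 2. **while** $R_j\ne\emptyset$:
>    - Find a $\gamma$-approximate Balanced Cut $P_j$ of $V$, using all capacities but only the demands in $R_j$
>    - $C_j\leftarrow a(\delta(P_j))$, $\;D_j\leftarrow b(R_j)$, $\;h_j\leftarrow\sqrt{D_j/C_j}$
>    - $R_{j+1}\leftarrow R_j\setminus\delta(P_j)$ and $j\leftarrow j+1$
> 3. **return** the ultrametric generated by the $P_j$ at heights $h_j$

**Fig. 2.** Algorithm 2

**Theorem 3.** *Given a $\gamma$-approximation for Balanced Cut on $n$ points, Algorithm 2 finds an ultrametric $T$ with*
$$\|T,M\|_{\text{relative}}\le64\sqrt\gamma\;\|T^*,M\|_{\text{relative}}.$$

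*Proof.* We have $D_{j+1}\le\frac34D_j$. In particular each round removes a pair, so there are at most $|E|$ rounds.

*Claim 1: $F(T)\le2\sum_j\sqrt{C_jD_j}$.*

Bounding each maximum by a sum gives $A(T)\le\sum_jh_jC_j$. A pair removed in round $j$ has $t_e\ge h_j$, so $B(T)\le\sum_jD_j/h_j$. Substitute the value of $h_j$.

For $l\in\mathbb Z$, let $A_l=a(t^*\ge2^l)$ and $B_l=b(t^*<2^{l+1})$.

*Claim 2: $\sum_j\sqrt{C_jD_j}\le8\sqrt{2\gamma}\,\sum_l\sqrt{A_lB_l}$.*

Assign round $j$ to the largest $l$ for which the pairs of $R_j$ with $t^*_e\ge2^l$ carry demand at least $D_j/2$. The classes of $T^*$ at threshold $2^l$ form a feasible partition for that round, so $C_j\le\gamma A_l$. By the maximality of $l$, we have $D_j\le2B_l$. The $D_j$ decrease geometrically, so the rounds assigned to $l$ contribute at most

$$\sqrt{2\gamma A_lB_l}\,\sum_{i\ge0}(3/4)^{i/2}\le8\sqrt{2\gamma A_lB_l}.$$

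This proves the claim.

Summing a geometric series for each pair gives $\sum_l2^lA_l\le2A^*$ and $\sum_l2^{-l}B_l\le4B^*$. By Cauchy–Schwarz,

$$\sum_l\sqrt{A_lB_l}\le\sqrt{8A^*B^*}\le\sqrt2\,F^*.$$

The two claims now give $F(T)\le32\sqrt\gamma\,F^*$, and Lemma 1(a) applies. ∎

### 3.3 The Converse

Call an instance *promising* if $b(E)=1$ and some partition $P$ has $a(\delta(P))\le1$ and $b(\delta(P))\ge1/4$. The next lemma is the usual way of assembling a balanced cut from sparse ones [17].

**Lemma 2.** *Suppose a procedure finds a cut of sparsity at most $K$ in every promising instance on $n$ points. Then polynomially many calls to it give a $3K$-approximation for Balanced Cut on $n$ points.*

*Proof.* Normalize $b(E)=1$, and let OPT be the optimum. If $\mathrm{OPT}=0$, the connected components of the positive capacities are a solution. Otherwise, suppose we know $C$ with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$.

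While the cuts found so far separate demand less than $1/4$, let $b'$ be $b$ restricted to the unseparated pairs, and let $D=b'(E)\in(3/4,1]$. The optimal partition separates $b'$-demand at least $1/4$, so $(a/C,b'/D)$ is promising. The procedure returns a cut $X$ with $b'(X)>0$ and $a(X)\le\frac43KC\,b'(X)$.

There are at most $|E|$ such steps, and the values $b'(X)$ sum to at most 1. The common refinement of the cuts therefore has capacity at most $\frac43KC\le3K\cdot\mathrm{OPT}$.

To find $C$, try all powers of two between the least positive capacity and $2a(E)$. Abandon a trial if a call fails to separate new demand, and keep the cheapest result. ∎

We state the converse so that it applies both to algorithms for the best ultrametric and to algorithms for the best tree metric.

**Theorem 4.** *Let $r,\rho$ be positive integers with $(4/3)^r\ge27\rho$. Suppose that, on matrices with at most $n^{2r}$ points, an algorithm $\mathcal A$ returns a tree metric whose $L_{\text{relative}}$-error is at most $\rho$ times that of the best ultrametric. Then Balanced Cut on $n$ points has an $O(\rho^2)$-approximation. With $\mathcal A$ as an oracle, it runs in time polynomial in $n^r$ and the input length.*

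*Proof.* Let $K=(27\rho)^2$. By Lemma 2, it suffices to find a cut of sparsity at most $K$ in a promising instance $(a,b)$. Let $P$ be the promised partition, which is unknown to the algorithm.

The difficulty is that a tree must pay for all the demand, whereas $P$ may separate only a quarter of it. We take a product in which copies of $P$ separate all but a $(3/4)^r$ fraction. Pendant points then cap the cost of what remains.

Order the endpoints of each pair $e$ as $e^0,e^1$. Regard $b$ as a probability distribution, and let $\pi=(e_1,\dots,e_r)$ consist of $r$ independent samples from it. Put

$$x_\pi=(e_1^0,\dots,e_r^0),\qquad y_\pi=(e_1^1,\dots,e_r^1).$$

The new point set $W$ consists of $V^r$ and one extra point $z_\pi$ for each $\pi$ of positive probability. Thus $|W|\le n^r+\binom n2^r\le n^{2r}$. For $1\le i\le r$, define an injection $\phi_{\pi,i}:V\to V^r$ by

$$\phi_{\pi,i}(v)=(e_1^1,\dots,e_{i-1}^1,\;v,\;e_{i+1}^0,\dots,e_r^0).$$

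For a metric $T$ on $W$ and a pair $e=\{u,v\}\in E$, write $d_{\pi,i}(e)=T[\phi_{\pi,i}(u),\phi_{\pi,i}(v)]$. We specify the capacities and demands on $W$ by writing down their objective:

$$\widehat F(T)=\mathbb E_\pi\sum_{i=1}^r\sum_{e\in E}a_e\,d_{\pi,i}(e)\;+\;K\,\mathbb E_\pi T[x_\pi,z_\pi]\;+\;\mathbb E_\pi\frac1{T[z_\pi,y_\pi]}.\tag{2}$$

Since $x_\pi\ne y_\pi$, no pair has both positive capacity and positive demand. Let $\varepsilon=1/(K+r\,a(E))$.

*Claim 1: Some ultrametric $U$ on $W$, with distances in $[\varepsilon,1]$, has $\widehat F(U)\le18$.*

Call $\pi$ *bad* if $P$ separates none of $e_1,\dots,e_r$. This has probability at most $(3/4)^r\le K^{-1/2}$. Let $U$ be generated by the following partitions of $W$.

- For each $i$, at height $(7/8)^i$, the partition $P_i$ that groups points by the part of $P$ containing their $i$th coordinate. Here $z_\pi$ is given the coordinates of $x_\pi$.
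- At height $K^{-1/2}$, the partition in which each $z_\pi$ with $\pi$ bad is a singleton and all other points are together.
- At height $\varepsilon$, the partition into singletons.

We bound the three terms of (2) in turn. The points $\phi_{\pi,i}(u)$ and $\phi_{\pi,i}(v)$ differ only in coordinate $i$. Apart from the partition into singletons, only $P_i$ can separate them, and it does so exactly when $P$ separates $u$ and $v$. So the first term is at most

$$\sum_{i=1}^r\big((7/8)^i\,a(\delta(P))+\varepsilon\,a(E)\big)\le7+\varepsilon r\,a(E).$$

No $P_i$ separates $x_\pi$ from $z_\pi$. So the second term is at most

$$K\big(\Pr[\pi\text{ bad}]\,K^{-1/2}+\varepsilon\big)\le1+\varepsilon K.$$

If $e_i$ is the first pair of $\pi$ separated by $P$, then $U[z_\pi,y_\pi]\ge(7/8)^i$. This event has probability at most $(3/4)^{i-1}$. If $\pi$ is bad, then $U[z_\pi,y_\pi]\ge K^{-1/2}$. So the third term is at most

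$$\sum_{i\ge1}(3/4)^{i-1}(8/7)^i+\Pr[\pi\text{ bad}]\,K^{1/2}\le8+1.$$

By the choice of $\varepsilon$ the three bounds add up to 18, proving the claim.

Apply Lemma 1(b) to (2) with $\Delta=1/\varepsilon$, and run $\mathcal A$ on the resulting matrix. By Claim 1, the best ultrametric has error at most $19H$. Hence $\mathcal A$ returns a tree metric $T$ with $\widehat F(T)\le\Phi$, where $\Phi=19\rho$. Note that $2\Phi^2\le K$.

*Claim 2: This tree metric satisfies $\mathbb E_\pi\sum_i\sum_eb_e\,d_{\pi,i}(e)\ge1/(2\Phi)$.*

Each term of (2) is at most $\Phi$. The third term and Jensen's inequality give $\mathbb E\,T[z_\pi,y_\pi]\ge1/\Phi$. The second term gives $\mathbb E\,T[x_\pi,z_\pi]\le\Phi/K\le1/(2\Phi)$. By the triangle inequality, $\mathbb E\,T[x_\pi,y_\pi]\ge1/(2\Phi)$.

Walking from $x_\pi$ to $y_\pi$ one coordinate at a time gives

$$T[x_\pi,y_\pi]\le\sum_i d_{\pi,i}(e_i).$$

The map $\phi_{\pi,i}$ does not depend on $e_i$. Therefore $\mathbb E\,d_{\pi,i}(e_i)=\mathbb E\sum_eb_e\,d_{\pi,i}(e)$, and the claim follows.

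For an edge $f$ of the tree, let $\ell_f$ be its length. Let $X_{\pi,i,f}$ be the set of pairs of $V$ whose images under $\phi_{\pi,i}$ lie on opposite sides of $f$. This set is either empty or a cut of $V$, and $d_{\pi,i}(e)$ is the sum of $\ell_f$ over those $f$ with $e\in X_{\pi,i,f}$. The bound on the first term of (2) and Claim 2 now read

$$\mathbb E_\pi\sum_{i,f}\ell_f\,a(X_{\pi,i,f})\le\Phi,\qquad \mathbb E_\pi\sum_{i,f}\ell_f\,b(X_{\pi,i,f})\ge\frac1{2\Phi}.$$

So one of these cuts has positive demand and sparsity at most $2\Phi^2\le K$. We find it by trying them all. ∎

**Corollary 2.** *(a) For ultrametrics, $L_{\text{relative}}$ has a polynomial time constant factor approximation if and only if Balanced Cut does. Under the Unique Games Conjecture, every constant factor is NP-hard to achieve, both for ultrametrics and for tree metrics.*

*(b) A polynomial time $O(\log^cn)$-approximation for either fitting problem gives an $O((\log n\log\log n)^{2c})$-approximation for Balanced Cut, in time $n^{O(\log\log n)}$ times a polynomial in the input length.*

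*(c) Define the exponent of a problem as the infimum of those $c\ge0$ for which it has a quasi-polynomial time $O(\log^cn)$-approximation. The exponent of $L_{\text{relative}}$ for ultrametrics is exactly half that of Balanced Cut.*

*Proof.* (a) For constant $\rho$ we may take $r$ constant, so the equivalence follows from Theorems 3 and 4. For hardness we use the bicriteria form of the theorem of Chawla *et al.* [15]; see also Khot and Vishnoi [16]. Under the conjecture, there is a constant $\beta<1$ such that it is NP-hard to separate a $\beta$ fraction of the pairs of a Multicut instance at any constant multiple of the cost of separating them all. A constant number of successive $\gamma$-approximate balanced cuts, each on the remaining pairs, would achieve this with factor $O(\gamma)$.

(b) With $\rho=O((2r\log n)^c)$, the condition $(4/3)^r\ge27\rho$ holds for some $r=O(\log\log n)$.

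(c) Theorem 3 gives one inequality. The choice of $r$ in (b) preserves quasi-polynomial time and gives the other. ∎

## 4 Extension to Additive Trees

Under $L_p$ norms, tree fitting reduces to a constrained ultrametric problem [3]. That reduction adds offsets to the distances, which does not preserve ratios. We instead compare with the best of all metrics, using the following theorem of Fakcharoenphol, Rao and Talwar.

**Theorem 5 ([18]).** *There is a $\lambda=O(\log n)$ such that, given an $n$-point metric $d$ and weights $a_e\ge0$, one can find in polynomial time an ultrametric $U$ with $u_e\ge d_e$ for all $e$ and $\sum_ea_eu_e\le\lambda\sum_ea_ed_e$.*

**Theorem 6.** *(a) One can find in polynomial time an ultrametric whose $L_{\text{relative}}$-error is within $O(\sqrt{\log n})$ of that of every metric, and hence of the best tree metric.*

*(b) For infinitely many $n$, there is a matrix on which every ultrametric has error $\Omega(\sqrt{\log n})$ times that of the best tree metric.*

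*Proof.* (a) Take $a_e=1/m_e$ and $b_e=m_e$. Minimizing $F$ over all metrics is a convex problem, and the following linear program solves it within a factor 2.

Let $F_0$ be the value of the metric with all distances 1. A minimizer has $m_e/F_0\le d_e\le m_eF_0$. Impose these bounds and the triangle inequalities. Introduce variables $g_e$, with the constraint $g_e\ge2/s-d_e/s^2$ for each power of two $s\in[m_e/F_0,\,2m_eF_0]$. Minimize $\sum_e(a_ed_e+b_eg_e)$.

The constraints on $g_e$ are tangents to the convex function $1/d_e$, so the optimum is at most $\min F$. The constraint with $d_e\le s<2d_e$ gives $g_e\ge1/(2d_e)$. Hence the solution $d$ has $F(d)\le2\min F$.

Apply Theorem 5 to $d$, and output $T=U/\sqrt\lambda$. Then $A(T)\le\sqrt\lambda\,A(d)$ and $B(T)\le\sqrt\lambda\,B(d)$. Lemma 1(a) gives the result.

(b) Let $n=2^L$ with $L\ge3$, and let $V=\{0,\dots,n-1\}$. Give capacity 1 to each pair of consecutive points. For each level $l=1,\dots,L-2$, divide $V$ into blocks of $2^{l+1}$ consecutive points. In each block, give demand $2^l/L$ to each of the $2^l$ pairs $\{v,v+2^l\}$ that it contains. All other capacities and demands are zero. The line metric $|u-v|$ is a tree metric, and it has $F\le n-1+n/2$.

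Let $T$ be any ultrametric. For $0\le j\le L-3$, let $q_j$ be the $2^j$th largest of the values $T[v,v+1]$. Grouping these values by their ranks in the intervals $(2^{j-1},2^j]$ gives

$$A(T)\ge\sum_j2^{j-1}q_j.$$

At level $l=L-2-j$ there are $2^{j+1}$ blocks, and fewer than $2^j$ consecutive pairs have distance greater than $q_j$. By the ultrametric inequality, at least $2^j$ blocks have diameter at most $q_j$. The demands of this level therefore contribute at least

$$\frac{2^j4^l}{Lq_j}=\frac{n^2}{16L\,2^jq_j}$$

to $B(T)$. By the arithmetic–geometric mean inequality,

$$F(T)\ge\sum_{j=0}^{L-3}\Big(\frac{2^jq_j}2+\frac{n^2}{16L\,2^jq_j}\Big)\ge\frac{(L-2)\,n}{\sqrt{8L}}.$$

Now apply Lemma 1(b) with $\Delta=n$. On the resulting matrix the line metric has error at most $3Hn/2$, while every ultrametric has error $\Omega(Hn\sqrt L)$. ∎

## 5 Conclusions and Further Work

We have shown that the approximation ratio for fitting ultrametrics under $L_{\text{relative}}$ is the square root of the ratio for Balanced Cut, in the sense of Corollary 2. With current cut algorithms this gives $O(\log^{1/4}n)$. We have not proved that the exponent $1/4$ is optimal. For quasi-polynomial time algorithms, it is optimal exactly when $1/2$ is optimal for Balanced Cut.

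Two questions remain. The first is whether the reduction of Theorem 4 can be made of polynomial size when $\rho$ grows with $n$. The second is whether $O(\log^{1/4}n)$ can be reached for additive trees. By Theorem 6(b), any improvement on $O(\sqrt{\log n})$ there must output trees that are not ultrametrics.
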